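# THE BLOCKING MATRIX OF THE PERFECT MATCHINGS

Claude

*Autonomous unpublished manuscript*

## PREFACE

In *Blocking Polyhedra* (1968), Fulkerson asked what rows occur in the blocking matrix of the perfect matchings of a complete graph. Equivalently, he asked what min-max formula governs the fractional packing of perfect matchings. This paper answers that question. The integer form of the packing problem, which he also raised, is not solved here.

## SUMMARY

Let $B_n$ be the blocking matrix of the perfect matchings of the complete graph $K_n$, $n$ even. Every row of $B_n$ is proportional to the vector of distances between $n$ balls in a tree. These distances can be taken to be integers not exceeding $4^{n+1}$.

Every proper rational matrix with nonzero rows is, after positive scaling of its rows, a submatrix of some $B_n$, with $n$ linear in the binary size of the matrix. The same rows already arise from a planar graph of quadratic size. It follows that the largest ratio between positive entries in a row of $B_n$ is $2^{\Theta(n)}$. The construction also reduces the solvability of any rational system of linear inequalities to deciding whether a simple planar graph has fractional packing number 2.

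If the min-max formula is restricted to vectors with at most $q$ distinct positive entries, it errs by a factor of at most $2n^{1/q}$. For each $q$ and infinitely many $n$, there is a planar graph with capacities on which it errs by a factor of at least $n^{0.26/q}/(4q+4)$.

## 1. INTRODUCTION

The convex hull of the perfect matchings of a graph is described by Edmonds' inequalities, all of whose coefficients are 0 or 1 [3]. We show that adding the nonnegative orthant to this hull changes matters completely: every rational blocking polyhedron is then obtained, up to scale, by fixing some of the coordinates.

Let $G=(V,E)$ be a graph on $n$ vertices that has a perfect matching. Let $P(G)$ be the convex hull of the incidence vectors of its perfect matchings, and put

$$\mathcal B(G)=\{b\in R_+^E \mid b(M)\ge 1 \text{ for every perfect matching } M\}.$$

The blocking matrix $B(G)$ has the extreme points of $\mathcal B(G)$ as its rows, and $B_n=B(K_n)$.

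Given capacities $w\in R_+^E$, a *packing* assigns nonnegative weights to the perfect matchings so that the weight passing through each edge $e$ is at most $w_e$. The largest total weight is the *fractional packing number* $\nu^*(G,w)$. Fulkerson's max-flow min-cut equality [4, Theorem 3.1] states that

$$\nu^*(G,w)=\min\{b\cdot w \mid b \text{ a row of } B(G)\}. \tag{1.1}$$

For a bipartite graph with $m$ vertices on each side, he showed that (1.1) takes the form

$$\nu^*(G,w)=\min\frac{w(I\times J)}{|I|+|J|-m}, \tag{1.2}$$

where $I$ and $J$ are subsets of the two sides with $|I|+|J|>m$. He asked what happens in general [4, Sec. 6]. The answer (Sec. 2) is

$$\nu^*(G,w)=\min\frac{\sum_{uv\in E}w_{uv}\,\mathrm{dist}(D_u,D_v)}{\mathrm{length}(T)-\sum_{v}\mathrm{radius}(D_v)}. \tag{1.3}$$

Here $T$ is a tree with edge lengths, each vertex $v$ is assigned a ball $D_v$ in $T$, every edge of $T$ has an odd number of centers on each side, and the denominator is positive.

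Our main result (Theorem 4.2) is that the essential terms of (1.3) contain arbitrary nonnegative rational patterns, even for planar graphs. Section 5 shows that formulas such as (1.2), which use few distinct coefficients, are not even correct within a constant factor.

The closest earlier work is that of Cunningham and Green-Krótki [1]. They proved that for every $k$ some graph has a row whose entries, suitably scaled, include $1,\dots,k$. The number $\nu^*$ can be computed in polynomial time by the ellipsoid method [5]. Formula (1.3) is a geometric reading of Edmonds' dual program.

Encoding linear systems by flows in which designated arcs carry equal amounts is an idea of Itai [7]. Universality theorems for other polyhedra are due to De Loera and Onn [2] and to Průša and Werner [8]. The new ingredient here is that odd circuits can enforce both equalities and crossings of flows (Sec. 3).

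One observation will be used repeatedly. If $G$ is simple, then $\mathcal B(G)$ is a coordinate projection of $\mathcal B(K_n)$. The preimage of an extreme point is a nonempty face, and so contains an extreme point. Hence *every row of $B(G)$ is the restriction of a row of $B_n$.*

## 2. BALLS IN A TREE

Let $V$ have even cardinality $n$. A *ball system* on $V$ consists of a tree $T$ with nonnegative edge lengths, together with a node $p_v$ of $T$ and a radius $r_v\ge0$ for each $v\in V$. We require that each edge of $T$ split $V$, through the map $v\mapsto p_v$, into two odd sets. With $d$ denoting distance in $T$, the *gaps* and the *surplus* of the system are

$$g_{uv}=\max\{0,\ d(p_u,p_v)-r_u-r_v\},\qquad s=\mathrm{length}(T)-\sum_v r_v. \tag{2.1}$$

**Theorem 2.1.** (i) *Every ball system satisfies $g(M)\ge s$ for every perfect matching $M$ of $K_n$.*

(ii) *Every row of $B_n$ equals $g/s$ for some ball system with $s>0$. The system can be chosen to have at most $3n/2$ tree edges, integer lengths and radii at most $2\cdot4^n$, and gaps at most $4^{n+1}$.*

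**Proof.** By parity, each edge of $T$ lies on the path from $p_u$ to $p_v$ for some $uv\in M$. Thus $\sum_{uv\in M}d(p_u,p_v)\ge\mathrm{length}(T)$, and (i) follows.

Let $b$ be a row of $B_n$, so that $\min_M b(M)=1$. We use Edmonds' theorem in its laminar dual form [3; 11, Chapters 25 and 26]. It provides real numbers $y_v$, a laminar family $\mathcal L$ of odd sets of size at least 3, and numbers $z_U\ge0$ for $U\in\mathcal L$, such that

$$\lambda_{uv}:=y_u+y_v+\sum_{U\in\mathcal L:\ |U\cap\{u,v\}|=1}z_U\ \le\ b_{uv},\qquad \sum_v y_v+\sum_U z_U=1. \tag{2.2}$$

Any pair $(y,z)$ with $z\ge0$ defines a ball system, as follows. The nodes of the tree are $V$, the members of $\mathcal L$, and the singletons. Each node other than $V$ is joined to its *parent*, the smallest node properly containing it. The edge above $U\in\mathcal L$ has length $z_U$, and the edge above $\{v\}$ has length $\max(y_v,0)$. Put $p_v=\{v\}$ and $r_v=\max(-y_v,0)$. Then

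$$g_{uv}=\max(0,\lambda_{uv}),\qquad s=\sum_v y_v+\sum_U z_U.$$

Since $|\mathcal L|<n/2$, the tree has fewer than $3n/2$ edges.

For the pair in (2.2) we have $g\le b$, and $g\in\mathcal B(K_n)$ by (i). The extreme point $b$ is the average of $g$ and $2b-g$, both of which lie in $\mathcal B(K_n)$. Hence $g=b$.

To bound the numbers, keep $\mathcal L$ fixed and change variables to

$$t_U=\sum_{W\in\mathcal L,\ W\supseteq U}z_W,\qquad h_v=y_v+\sum_{U\ni v}z_U,$$

with the convention $t_V=0$. If $U$ is the smallest node containing $u$ and $v$, then

$$\lambda_{uv}=h_u+h_v-2t_U. \tag{2.3}$$

Let $C$ be the cone of all $(h,t)$ such that $t_U\ge t_{\mathrm{parent}(U)}$ for $U\in\mathcal L$, $\lambda_{uv}\ge0$ whenever $b_{uv}>0$, and $\lambda_{uv}\le0$ whenever $b_{uv}=0$. Each point of $C$ defines a ball system, and $(g,s)$ is a linear function on $C$.

By Cramer's rule, $C$ is generated by integer vectors whose entries are $0$, $\pm1$, or subdeterminants of its constraint matrix up to sign [10]. That matrix has fewer than $3n/2$ columns, and its rows have Euclidean length at most $\sqrt6$. By Hadamard's inequality, the generators have entries of absolute value at most $6^{3n/4}<4^n$. Their ball systems therefore obey the bounds in (ii).

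Write $(b,1)=\sum_i\mu_i(g^i,s^i)$, where $\mu_i>0$ and each $(g^i,s^i)$ comes from a generator. If $b_e=0$, then $g^i_e=0$. If $b(M)=1$, then $g^i(M)=s^i$, by (i). These tight constraints determine the extreme point $b$, so $g^i=s^ib$ for every $i$. Some $s^i$ is positive, and this proves (ii). ∎

Let $B^+$ have as rows the distinct vectors $g/s$ obtained from the finitely many systems described in (ii). By Theorem 2.1, $B_n$ consists of the essential rows of $B^+$. Formula (1.3) follows from (1.1).

The rows in (1.2) come from stars. Place each vertex of $I\cup J$, with radius 0, at the end of its own edge of length 1. Place the other vertices at the center, with radius 1. The gaps within $I\cup J$ are 2, all other gaps are 0, and $s=2(|I|+|J|-m)$.

## 3. CROSSINGS AND LOCKS FROM ODD CIRCUITS

By a *network* we mean a directed graph with two kinds of nodes.

- An *ordinary node* meets two or three arcs, at least one entering and one leaving. Some ordinary nodes that meet two arcs are designated as *pinned*.
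- A *junction* has entering arcs $a_1,a_2$ and leaving arcs $a_3,a_4$. Some junctions are designated as *locked*.

A *flow* is a function $f$ from the arcs to $[0,\frac12]$ that is conserved at ordinary nodes, sends exactly $\frac12$ through each pinned node, and satisfies

$$f(a_3)=f(a_1),\qquad f(a_4)=f(a_2) \tag{3.1}$$

at each junction. At a locked junction we also require

$$f(a_1)=f(a_2). \tag{3.2}$$

The network is *plane* if it is drawn without crossings and the arcs at each junction appear in the cyclic order $a_1,a_2,a_3,a_4$, in either sense.

**Theorem 3.1.** *For every network with $m$ arcs there is a simple graph $G$ on $O(m)$ vertices, having a perfect matching and a distinguished edge for each arc, with the following property. The flows are exactly the restrictions to the distinguished edges of those $x\in P(G)$ that satisfy $x_e\le\frac12$ on all undistinguished edges. If the network is plane, then $G$ is planar.*

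**Proof.** First subdivide each arc by a new ordinary node. This does not change the flows, and it will prevent parallel edges.

Replace each ordinary node $v$ by an edge $v^-v^+$. Arcs enter at $v^-$ and leave from $v^+$. Replace each junction by the graph of Fig. 1. If the junction is locked, also replace the edge $p_2p_3$ by a path of three edges. Each arc now becomes an edge, and the first half of each original arc is its distinguished edge.

```
   a1 --> p1 ------- p2 <-- a2
          |           |
          p5          |
          |           |
          p4 ------- p3
          |           |
   a4 <-- q4 -- r -- q3 --> a3

              Fig. 1
```

Call the resulting graph $G'$. Say that an edge is *free* if it is $v^-v^+$ for an unpinned node $v$, or $p_2p_3$ at an unlocked junction. We first prove the assertion for $G'$, with no bound imposed on the free edges.

Let $R$ consist of all the vertices $v^+$, $q_3$, $q_4$. No edge joins two members of $R$. The components of $G'-R$ are the vertices $v^-$, the vertices $r$, and the circuits through $p_1,\dots,p_5$. These components are odd, and there are exactly $|R|$ of them. Hence a perfect matching joins each component to $R$ by exactly one edge.

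Contracting the circuits gives a bipartite graph $H$. An odd circuit with one vertex removed has a unique perfect matching, so the perfect matchings of $H$ and $G'$ correspond one-to-one. By Birkhoff's theorem, the points of $P(G')$ therefore correspond to the nonnegative vectors on the edges of $H$ that have sum 1 at every vertex.

The equations at $v^-$ and $v^+$ say that the inflow and the outflow at $v$ both equal $1-x(v^-v^+)$. In particular, the two halves of an original arc have equal values, so the bound $\frac12$ holds on the distinguished edges too. At a pinned node, the bound on $v^-v^+$ forces the value $\frac12$.

At a junction, let $y_i$ be the value on the edge leaving the circuit at $p_i$, for $i=1,\dots,4$. Then $y_1+y_2+y_3+y_4=1$. Reading off the four matchings of the circuit gives

$$x(p_4p_5)=y_1+y_3,\quad x(p_5p_1)=y_2+y_4,\quad x(p_1p_2)=y_3,\quad x(p_3p_4)=y_2. \tag{3.3}$$

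The bounds on the two edges at $p_5$ force

$$y_1+y_3=y_2+y_4=\tfrac12. \tag{3.4}$$

Both edges at $r$ must have value $\frac12$. The equations at $q_3$ and $q_4$ then give $x(a_3)=\frac12-y_3=y_1$ and $x(a_4)=\frac12-y_4=y_2$. This is (3.1).

At a locked junction, the path from $p_2$ to $p_3$ has values

$$y_1+y_4,\qquad y_2+y_3,\qquad y_1+y_4.$$

Its bounds hold if and only if $y_1+y_4=\frac12$. By (3.4), this is (3.2).

Conversely, given a flow, put $y_i=f(a_i)$ and $y_{i+2}=\frac12-f(a_i)$ for $i=1,2$. Give the edges at $r$ the value $\frac12$, and give $v^-v^+$ the value 1 minus the flow through $v$. This is a nonnegative vector on $H$ with all vertex sums 1, and the formulas above show that it meets the required bounds. The same assignment with $f=0$, ignoring the pins, shows that $P(G')$ is always nonempty.

It remains to dispose of the free edges. Replace each free edge $uv$ by a new circuit $k_1k_2k_3k_4$ together with the edges $uk_1,uk_2,vk_3,vk_4$, and call the result $G$. By parity, a perfect matching of $G$ covers either both or neither of $u,v$ by these new edges. It therefore induces a perfect matching of $G'$.

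In the other direction, a matching that avoids $uv$ has the two disjoint completions

$$\{k_1k_2,\ k_3k_4\},\qquad \{k_2k_3,\ k_4k_1\},$$

and a matching that uses $uv$ has the two disjoint completions

$$\{uk_1,\ k_2k_3,\ k_4v\},\qquad \{uk_2,\ k_4k_1,\ k_3v\}.$$

Averaging the two completions lifts each point of $P(G')$ to a point of $P(G)$ that is at most $\frac12$ on every new edge.

Finally, all these replacements can be made within a plane drawing. For an ordinary node, this is because its entering arcs are consecutive. ∎

Thus an unlocked junction lets two fractional flows cross in a planar graph. By contrast, no planar gadget simulates a crossing for individual perfect matchings [6].

## 4. RATIONAL BLOCKING POLYHEDRA FROM MATCHINGS

The *size* of a system of linear equations or inequalities with integer coefficients is the number of unknowns plus the total number of binary digits in its nonzero coefficients and right-hand sides. We omit rows that are identically zero.

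**Lemma 4.1.** *Let $Cz=d$ be an integer system of size $\ell$ in $k$ unknowns, let $L\ge0$ be an integer, and put $N=2^{\ell+L+1}$. In time polynomial in $\ell+L$ one can construct a simple graph $G$ on $O(\ell+L)$ vertices, with edges $e_1,\dots,e_k$, such that:*

(i) *If $x\in P(G)$ is at most $\frac12$ outside $e_1,\dots,e_k$, then $z_j=Nx(e_j)$ defines a nonnegative solution of the system.*

(ii) *Every solution with $0\le z_j\le2^L$ for all $j$ arises in this way from an $x$ that is at most $\frac12$ on all edges.*

*The graph has a vertex of degree two. It can be made planar at the cost of having $O((\ell+L)^2)$ vertices.*

**Proof.** We first rewrite the system using only equations of the forms $\xi+\eta=\zeta$ and $\xi=\eta$, with one unknown fixed at $\frac12$.

Introduce $u_1=\frac12$ and the equations $u_{i+1}+u_{i+1}=u_i$, continuing until an unknown $u$ equals $1/N$. Put $\xi_j=z_j/N$, so that the system reads $C\xi=du$. Transpose terms so that both sides of each equation have nonnegative coefficients. An empty side is represented by an unknown $o$ satisfying $o+o=o$.

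Compute each integer multiple by doubling and adding along its binary expansion. Then add the terms on each side and equate the two results. This uses $O(\ell+L)$ unknowns and equations. The absolute values of the coefficients of an original equation, including its right-hand side, sum to at most $2^\ell$. Hence, for a solution as in (ii), every new unknown lies in $[0,\frac12]$.

Now build a network. For each unknown, take a directed circuit on two ordinary nodes, and pin one node of the circuit for $u_1$. For each equation $\xi+\eta=\zeta$, take two ordinary nodes joined by two arcs in one direction and one arc in the other.

Two arcs can be forced to carry equal flows by subdividing both and identifying the two new nodes into a locked junction. By (3.1), the flow along each subdivided arc remains constant. In this way tie the three arcs of each addition to the circuits of the corresponding unknowns, and tie together the two circuits of each equation $\xi=\eta$.

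The network has $m=O(\ell+L)$ arcs, and its flows correspond exactly to the solutions in $[0,\frac12]$ of the rewritten system. Apply Theorem 3.1, taking for $e_j$ the distinguished edge of an arc on the circuit of $\xi_j$. Any vertex $r$ has degree two.

For the planar version, draw the arcs as polygonal lines in general position, each with a bounded number of segments, respecting the cyclic order at the junctions. There are $O(m^2)$ crossings. Turning each crossing into an unlocked junction gives a plane network with the same flows. ∎

Recall that a nonnegative matrix is *proper* if no row dominates a convex combination of the other rows [4].

**Theorem 4.2.** *Let $A$ be a proper rational matrix with $k$ columns and at least one row, all rows being nonzero. Let $\ell$ be the size of the system $Aw\ge1$ after denominators have been cleared in each row. There are a simple graph $G$ on $n=O(\ell)$ vertices, edges $e_1,\dots,e_k$, and a positive integer $N$ with the following properties.*

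(i) *For $w\in R_+^k$, let $\tilde w$ give capacity $2w_j/N$ to $e_j$ and capacity 1 to every other edge. Then $\nu^*(G,\tilde w)\ge2$ if and only if $Aw\ge1$.*

(ii) *Each row of $A$ is a positive multiple of the restriction to $e_1,\dots,e_k$ of a row of $B(G)$, and hence of a row of $B_n$.*

*The same holds with $G$ planar and $n=O(\ell^2)$.*

**Proof.** Write the inequalities as $\sum_j\alpha_{ij}w_j\ge\beta_i$, with integers $\alpha_{ij}\ge0$ and $\beta_i\ge1$. Apply Lemma 4.1, with $L=2\ell$, to the system

$$\sum_j\alpha_{ij}z_j-s_i=\beta_i, \tag{4.1}$$

which has size $O(\ell)$. Let $e_1,\dots,e_k$ be the edges belonging to $z_1,\dots,z_k$.

We have $\nu^*(G,\tilde w)\ge2$ if and only if some $x\in P(G)$ satisfies $2x\le\tilde w$. Such an $x$ gives a vector $z\le w$ with $Az\ge1$, and then $Aw\ge1$.

Conversely, suppose $Aw\ge1$, and put $z_j=\min(w_j,2^\ell)$. Then $Az\ge1$, because a truncated variable by itself satisfies each inequality in which it occurs. The slacks in (4.1) are at most $2^{2\ell}$. Lemma 4.1(ii) now supplies the required $x$, proving (i).

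By (i) and (1.1), the polyhedron $\{w\in R^k_+\mid Aw\ge1\}$ is also defined by $w\ge0$ and the inequalities

$$\frac2N\sum_{j=1}^k b(e_j)\,w_j\ \ge\ 2-\sum_{e\notin\{e_1,\dots,e_k\}}b(e),\qquad b \text{ a row of } B(G). \tag{4.2}$$

This polyhedron has full dimension. Since $A$ is proper, each of its rows $a$ defines a facet $a\cdot w\ge1$. Every finite description of the polyhedron contains a positive multiple of this inequality. That multiple is not one of the inequalities $w_j\ge0$, so it is one of (4.2). This proves (ii). ∎

Geometrically, (i) says that the polyhedron defined by $A$, scaled by $1/N$, is the section of $P(G)+R_+^E$ obtained by fixing all other coordinates at $\frac12$.

**Corollary 4.3.** *There is a constant $c>0$ such that, for all large even $n$, the largest ratio between two positive entries in a row of $B_n$ lies between $2^{cn}$ and $4^{n+1}$.*

**Proof.** The upper bound is given by Theorem 2.1. For the lower bound, apply Theorem 4.2 to the single row $(1,2^t)$, obtaining a graph on $O(t)$ vertices. Isolated edges can be added to reach any larger even order, since rows extend to such edges by zeros. ∎

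By (1.2), the packing number of a bipartite graph with unit capacities has denominator at most $n/2$. The next result shows that in general it cannot be expressed as a ratio of polynomially bounded integers.

**Corollary 4.4.** *For every integer $L\ge1$ there is a simple graph on $O(L)$ vertices whose fractional packing number, with unit capacities, has denominator at least $2^L$.*

**Proof.** Apply Lemma 4.1 to the equation $z_1=1$, and give capacity 1 to the edges other than $e_1$. There is a packing of value 2 when $e_1$ has capacity $2/N$, and there is none when $e_1$ is deleted. Discarding the matchings through $e_1$ loses at most $2/N$. Hence

$$2-2/N\le\nu^*(G-e_1,1)<2,$$

and the denominator is at least $N/2$. ∎

**Corollary 4.5.** *Given an integer system $Cz=d$ of size $\ell$, one can construct in polynomial time a simple graph $G$ on $O(\ell)$ vertices, or a simple planar graph $G$ on $O(\ell^2)$ vertices, such that the system has a nonnegative solution if and only if $\nu^*(G,1)=2$.*

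**Proof.** A subdeterminant of $(C\mid d)$ has absolute value at most $\prod(1+|a|)\le2^\ell$, where the product runs over all entries $a$. So if there is a nonnegative solution, there is a basic one with entries at most $2^\ell$. Apply Lemma 4.1 with $L=\ell$. The vertex of degree two ensures that $\nu^*(G,1)\le2$. ∎

## 5. VECTORS WITH FEW DISTINCT ENTRIES

In the blocking matrices for permutations and for spanning trees, the positive entries within a row are equal [4]. One might hope that vectors of this kind at least approximate $\nu^*$. Put

$$\nu_q^*(G,w)=\inf\{b\cdot w\mid b\in\mathcal B(G),\ b \text{ has at most } q \text{ distinct positive entries}\}.$$

Then $\nu_q^*\ge\nu^*$. In particular, $\nu_1^*$ is the best bound of the form $w(F)/\min_M|M\cap F|$ with $F\subseteq E$.

**Theorem 5.1.** *Let $q\ge1$ be an integer, and let $\gamma=\log_3(4/3)=0.261\ldots$*

(i) *For every graph $G$ on $n$ vertices having a perfect matching, and every $w\ge0$,*

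$$\nu_q^*(G,w)\le2n^{1/q}\,\nu^*(G,w).$$

(ii) *For infinitely many $n$ there are a simple planar graph $G$ on $n$ vertices and positive capacities $w$ such that*

$$\nu_q^*(G,w)\ge\frac{n^{\gamma/q}}{4q+4}\,\nu^*(G,w).$$

For (ii) we realize the familiar iterated "two out of three" clutter by matchings. Define graphs $G_j$, each with terminals $s,t$ and $3^j$ *marked* edges. The graph $G_0$ is a single marked edge $st$.

To form $G_{j+1}$, take three copies of $G_j$, the $i$th having terminals $b_i,c_i$. Add new vertices $a_i,d_i$ for $i=1,2,3$, new terminals $s,t$, and the unmarked edges

$$a_ib_i,\ c_id_i\ \ (i=1,2,3),\qquad d_1d_2,\ d_2d_3,\ d_1d_3,\qquad sa_1,\ sa_2,\ ta_2,\ ta_3.$$

Drawing the three branches side by side shows that $G_j$ is planar, with both terminals on the outer face. It has $6(3^j-1)$ nonterminal vertices.

By parity, a matching that covers all nonterminal vertices covers either both terminals or neither. Call it *active* in the first case and *idle* in the second. An idle matching of $G_{j+1}$ must contain every $a_ib_i$, be idle in each copy, and contain every $c_id_i$. By induction it is unique and has no marked edge.

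An active matching of $G_{j+1}$ joins $s,t$ to two vertices $a_i,a_{i'}$, and each of the three pairs is possible. It is then active in copies $i$ and $i'$, idle in the third copy, and contains $d_id_{i'}$. Thus every active matching of $G_j$ has exactly $2^j$ marked edges.

**Lemma 5.2.** *Let $\beta=\log_2(3/2)$. Give the marked edges of $G_j$ weights $c_e\ge0$ and the other edges weight 0. If $\mu$ is the least weight of an active matching, then*

$$\sum_e c_e^{\,\beta}\ge2^j\mu^\beta. \tag{5.1}$$

**Proof.** The case $j=0$ is clear. If the three copies in $G_{j+1}$ have minima $\mu_1\le\mu_2\le\mu_3$, then $\mu=\mu_1+\mu_2$. By induction it suffices to show that $\mu_1^\beta+2\mu_2^\beta\ge2(\mu_1+\mu_2)^\beta$. Equivalently, we need

$$\varphi(x)=x^\beta+2-2(1+x)^\beta\ge0\qquad(0\le x\le1).$$

We have $\varphi(0)=\varphi(1)=0$. The derivative has the sign of $(1+1/x)^{1-\beta}-2$, which is decreasing in $x$. So $\varphi$ first rises and then falls, and is therefore nonnegative. ∎

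**Proof of Theorem 5.1.** For (i), take an optimal $b\in\mathcal B(G)$. We may assume that its entries are at most 1. Replace by zero all entries that are at most $1/n$. Each perfect matching loses weight at most $\frac12$. Round each remaining entry up to the nearest of

$$n^{-(q-1)/q},\ \dots,\ n^{-1/q},\ 1,$$

and then double the vector. The result lies in $\mathcal B(G)$, has at most $q$ distinct positive entries, and is at most $2n^{1/q}b$.

For (ii), fix an integer $D\ge1$ and let $J=\{0,D,2D,\dots,qD\}$. Form $G$ from the graphs $G_j$, $j\in J$, by identifying all their terminals $s$ and all their terminals $t$. This graph is simple and planar, with $n\le9\cdot3^{qD}$ vertices. Its perfect matchings are those that are active in one $G_j$ and idle in the others.

Give the marked edges of $G_j$ capacity $(2/3)^j$, and give all unmarked edges capacity $q+1$. The vector with entries $2^{-j}$ on the marked edges of each $G_j$, and zeros elsewhere, lies in $\mathcal B(G)$. Hence

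$$\nu^*(G,w)\le q+1. \tag{5.2}$$

Now let $b\in\mathcal B(G)$ have at most $q$ distinct positive entries. Unmarked edges must be dealt with first. If their entries sum to at least $\frac12$, they alone contribute at least half their common capacity to $b\cdot w$. Since (5.2) does not depend on that capacity, we are free to raise it, and we take it to be $W$, to be chosen below. Then either $b\cdot w\ge\sqrt W$, or the entries of $b$ on unmarked edges sum to less than $\varepsilon=1/\sqrt W$. Assume the latter.

The $q+1$ intervals $[2^{-j-1},2^{D-j-1})$, $j\in J$, are disjoint, so one of them contains no entry of $b$. For that $j$, let $c$ be the restriction of $b$ to the marked edges of $G_j$, with entries below $2^{-j-1}$ replaced by zero. An active matching has $2^j$ marked edges, so it loses weight less than $\frac12$ on them. Thus $\mu\ge\frac12-\varepsilon$, while each positive entry of $c$ is at least $\theta=2^{D-j-1}$.

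Using Lemma 5.2 and $2^{1-\beta}=4/3$, we obtain

$$b\cdot w\ \ge\ (2/3)^j\,\theta^{1-\beta}\sum_e c_e^{\,\beta}\ \ge\ (2/3)^j\,\theta^{1-\beta}\,2^j\left(\tfrac12-\varepsilon\right)^\beta\ =\ \tfrac12\,(4/3)^D(1-2\varepsilon)^\beta. \tag{5.3}$$

Choose $W\ge q+1$ so large that $\sqrt W\ge(4/3)^D$ and $(1-2\varepsilon)^\beta\ge8/9$. In both cases we then have $b\cdot w\ge\frac49(4/3)^D$. Since $9^\gamma=16/9$,

$$(4/3)^D=3^{\gamma D}\ge(n/9)^{\gamma/q}\ge\tfrac9{16}\,n^{\gamma/q}.$$

Therefore $\nu_q^*(G,w)\ge\frac14n^{\gamma/q}$. Together with (5.2), this proves (ii). ∎

## 6. INTEGER PACKINGS AND OTHER EXAMPLES

Fulkerson's interest in integer packings came from the four-color problem, which concerns cubic planar graphs. Rizzi [9] found regular graphs of arbitrarily large fractional packing number that have no two disjoint perfect matchings. With general integer capacities, a polynomial gap already occurs in the plane.

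**Theorem 6.1.** *For infinitely many $n$ there are a planar graph on $n$ vertices and integer capacities for which the largest integer packing has value 1, while $\nu^*>(n/6)^{0.36}$.*

**Proof.** Take $G_j$, which has $n=6\cdot3^j-4$ vertices and whose perfect matchings are its active matchings. Give the marked edges capacity 1 and the other edges capacity $2^j$.

Any two active matchings are both active in some copy of $G_{j-1}$. By induction they share a marked edge, so the largest integer packing has value 1.

Choosing two of the three copies uniformly at random at every stage gives a random perfect matching that uses each marked edge with probability $(2/3)^j$. Hence $\nu^*\ge(3/2)^j>(n/6)^{0.36}$. ∎

Theorem 4.2(ii) also carries over to Hamiltonian tours, another example left open in [4]. We use a construction of Yannakakis [12]. Attach a path $vv'v''$ to each vertex $v$ of $G$, and join all the vertices $v''$ to one another. The intersections of the tours with $E$ are exactly the perfect matchings of $G$. So $\mathcal B(G)$ is the face of the corresponding polyhedron for tours on which the new coordinates vanish. Every row of $B(G)$ therefore extends to a row of the blocking matrix of the tours, first of this graph and then of a complete graph.

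We have not decided whether, for integer capacities, $\nu_1^*(G,w)$ is bounded by a function of $\nu^*(G,w)$ alone. Theorem 5.1, after scaling the capacities to integers, rules out a linear function. A polynomial one remains possible.
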